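# A staircase of exact minimax constants for estimating a small Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately the Kullback–Leibler divergence between a density and an exponential family can be estimated when it is at most $\delta_n\to0$. The density is $s$-Hölder and lies between two fixed multiples of its best parametric approximation. The family satisfies smoothness and tail conditions that hold for Gaussian models and for some compactly supported ones. We find explicit thresholds $\delta_{n,2}\ll\delta_{n,3}\ll\cdots$ such that, for $\delta_{n,k}\ll\delta_n\ll\delta_{n,k+1}$, the minimax mean absolute error is asymptotic to $\frac12(1-1/\Lambda_k)\delta_n$. Here $\Lambda_k$ is the smallest factor within which a polynomial of degree $k$ can bracket $x\log x-x+1$ on the range of the likelihood ratio. The constant drops at every threshold, so there are infinitely many phase transitions. On each step, likelihood cross-validation with any normalised density estimator has a larger asymptotic maximal risk than a constant estimator.

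**Keywords** Kullback–Leibler divergence · Near-parametric asymptotics · Exact minimax constant · Polynomial approximation · Tolerant testing

## 1 Introduction

The distance from the true density $g$ to a parametric model $\mathcal F=\{f(\cdot,\theta):\theta\in\Omega\}$ indicates whether the model is adequate, and how much a local likelihood fit should rely on it. With these uses in mind, Lee and Park (2006) proposed a plug-in estimator and a cross-validatory estimator of

$$D(g)=\min_{\theta\in\Omega}\int g(x)\log\frac{g(x)}{f(x,\theta)}\,dx .$$

They obtained root-$n$ normal limits for fixed $g$, suggested the resulting confidence intervals for assessing fit, and noted that the limits degenerate on $\mathcal F$. Their cross-validatory estimator has asymptotic variance $\sigma_2^2/n$, where $\sigma_2^2=\operatorname{var}\log\{g(X)/f(X,\theta^G)\}$ and $\theta^G$ is the minimiser above. When the likelihood ratio is bounded, $\sigma_2^2=O(D)$. This suggests that $D$ can be estimated with small relative error as soon as $D\gg1/n$.

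We determine what is actually possible when $D$ decreases with $n$, as it does in the near-parametric asymptotics of Eguchi and Copas (1998). For an example, take the model $N(\theta,1)$ of Lee and Park's simulations, with $\theta$ in a compact interval. Suppose that $g'$ has a fixed, sufficiently large Lipschitz constant and that $g\le2f(\cdot,\theta^G)$. Let $R_n(\delta)$ be the minimax mean absolute error over those $g$ with $D(g)\le\delta$. We prove that

$$
\lim_{n\to\infty}\frac{R_n(n^{-a})}{n^{-a}}=
\begin{cases}
1/2, & a>4/5,\\
1-\log 2, & 3/4<a\le4/5,\\
0.144\ldots, & 8/11<a\le3/4,\\
\quad\vdots\\
0,&0<a\le2/3,
\end{cases}\tag{1}
$$

with a jump at $a=2k/(3k-1)$ for every $k\ge2$. The general result covers every smoothness $s>0$ and dimension $d$, for bounded likelihood ratios and models with regular tails. It locates the jumps including their logarithmic factors.

The jumps come from the tails of the model. Where $f(\cdot,\theta^G)$ is about $m$, smoothness allows the likelihood ratio to cross its whole range within a distance of order $m^{1/s}$. The sample reveals the $k$-th moment of that ratio when some cells of this size receive $k$ observations. Between two jumps a fixed number of moments is available, and these determine $D$ only up to a constant factor.

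Earlier work on smooth densities mainly concerns global rates and efficiency. See Birgé and Massart (1995) for smooth integral functionals and Berrett et al. (2019) for entropy. The closest result is due to Han et al. (2020). They obtained the minimax rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ for the entropy of possibly vanishing densities in Lipschitz balls with $s\le2$, and also treated light tails. For Gaussian models, their exponent $s/(s+d)$ is the point at which our jumps accumulate. Small distances to a null distribution are studied in tolerant testing (Ingster 2001; Canonne et al. 2022; Kania et al. 2025). There the separation in $L_1$ and related norms is found up to constant or logarithmic factors, a precision at which the steps in (1) are invisible. Cai and Low (2011) found an exact constant, governed by polynomial approximation of growing degree, for the mean absolute value of bounded normal means. We know of no earlier result of the form (1).

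Several of our tools are borrowed. The pairing of polynomial estimators with moment-matching priors goes back to Lepski et al. (1999), and was applied to entropy by Jiao et al. (2015) and Wu and Yang (2016). Han et al. (2020) used $U$-statistics for powers of a smoothed density. The link between $k$-fold collisions and $k$ moments underlies the discrete lower bounds of Raskhodnikova et al. (2009) and Valiant (2011). Balakrishnan and Wasserman (2019) used cell sizes that vary with the null density. What we add is a pair of bounds that meet at the level of the constant for each fixed degree.

Section 2 defines the estimators and gives the results. Section 3 lists examples and evaluates the constants. The assumptions and the longer proofs are in the Appendix.

## 2 Estimation of a small Kullback–Leibler divergence

Let $X_1,\dots,X_n$ be independent with density $g$ on $\mathbb R^d$, and let

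$$f(x,\theta)=\mu(x)\exp\{t(x)^{\mathrm T}\theta-\psi(\theta)\},\qquad\theta\in\Omega\subset\mathbb R^p .$$

Fix $s>0$. Put $\ell=\lceil s\rceil$ and

$$[g]_s=\max_{|\alpha|=\ell-1}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{s-\ell+1}} .$$

Conditions (M1)–(M3) of the Appendix are assumed throughout. They require $\Omega$ to be compact and convex, the model densities to be smooth, and

$$\int_{\{f(\cdot,\theta)\le m\}}f(x,\theta)\,dx\asymp\tau(m):=m^\beta\{\log(1/m)\}^\gamma\quad(m\to0),\qquad 0<\beta<1+\frac d{2s+d}.\tag{2}$$

Gaussian models have $\beta=1$ and $\gamma=d/2-1$.

Fix $0\le A<1<B<\infty$ and $L>\sup_{\theta\in\Omega}[f(\cdot,\theta)]_s$. Let $\mathcal G$ consist of the densities $g$ with $[g]_s\le L$ for which some $\theta^G\in\Omega$ satisfies

$$\int tg=\psi'(\theta^G),\qquad Af(\cdot,\theta^G)\le g\le Bf(\cdot,\theta^G).$$

The first equation makes $\theta^G$ the minimiser in the definition of $D(g)$. An upper bound on the likelihood ratio is customary in divergence estimation (Bu et al. 2018); Remark 2.1 describes what happens without it. Define

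$$\mathcal G(\delta)=\{g\in\mathcal G:D(g)\le\delta\},\qquad R_n(\delta)=\inf_{\widehat D}\sup_{g\in\mathcal G(\delta)}E_g|\widehat D-D(g)| .$$

We write $x_n\ll y_n$ for $x_n/y_n\to0$. All radii $\delta_n$ are positive.

### 2.1 Definition of estimators

Let $\kappa(u)=(1+u)\log(1+u)-u$ and $I=[A-1,B-1]$. With $f=f(\cdot,\theta^G)$ we have $D(g)=\int f\,\kappa(g/f-1)$. For $k\ge2$, let $\Lambda_k$ be the smallest number for which some polynomial $P_k$ of degree at most $k$ satisfies

$$P_k\le\kappa\le\Lambda_kP_k\quad\text{on }I .$$

Such a polynomial has a double zero at the origin, so $P_k(u)=\sum_{j=2}^kp_{kj}u^j$. Set $\Lambda_1=\infty$. The functional $Q_k(g)=\int fP_k(g/f-1)$ satisfies

$$0\le Q_k(g)\le D(g)\le\Lambda_kQ_k(g),\qquad g\in\mathcal G.\tag{3}$$

**Lemma 2.1** *The minimum defining $\Lambda_k$ is attained, $\infty>\Lambda_2>\Lambda_3>\cdots$, and $\Lambda_k\to1$. If $A=0$, then $\Lambda_k-1\asymp k^{-2}$. For fixed $k$ and $A$, $\Lambda_k\to\infty$ as $B\to\infty$.*

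Put $r=1+d/s$, so that $r>\beta$. For $k\ge2$ define

$$m_{n,k}=\{n^k(\log n)^\gamma\}^{-1/\{\beta+(k-1)r\}},\qquad a_k=\frac{k\beta}{\beta+(k-1)r},\qquad\delta_{n,k}=n^{-a_k}(\log n)^{\gamma(1-a_k/k)} .$$

The exponents $a_k$ are smaller than one and decrease strictly to $a_\infty=\beta s/(s+d)$. These definitions give

$$\tau(m_{n,k})\asymp\delta_{n,k},\qquad n\delta_{n,k}\,(nm_{n,k}^r)^{k-1}=1,\qquad nm_{n,k}^r\to0.\tag{4}$$

To estimate $Q_k$, let $\widehat\theta$ maximise over $\Omega$ the likelihood of the first $\lfloor n/2\rfloor$ observations. Write $q=f(\cdot,\widehat\theta)$ and $m=m_{n,k}$. On $S=\{q\ge m\}$ use the bandwidth

$$h(x)=m^{1/s}\{q(x)/m\}^{1/(2s+d)} .$$

Let $K$ be a bounded kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put $K_h=h^{-d}K(\cdot/h)$. Let $U_j(x)$ be the average of

$$\prod_{l=1}^j\left\{\frac{K_{h(x)}(X_{i_l}-x)}{q(x)}-1\right\}$$

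over all sets of $j$ distinct indices from the rest of the sample. We define

$$\widetilde Q_k=\sum_{j=2}^kp_{kj}\int_Sq(x)U_j(x)\,dx ,$$

and let $\widehat Q_k$ be the point of $[0,\log B]$ nearest to $\widetilde Q_k$. This truncation cannot increase the error, since $D\le\log B$ on $\mathcal G$. Our estimator of $D$ on $\mathcal G(\delta)$ is

$$\widehat D_{k,\delta}=\tfrac12\{\widehat Q_k+\min(\Lambda_k\widehat Q_k,\delta)\}.\tag{5}$$

### 2.2 Theoretical properties

Above the $k$-th threshold, $Q_k$ can be estimated with vanishing relative error.

**Theorem 2.1** *Assume (M1)–(M3) and let $k\ge2$. There is a constant $C$ such that, for all large $n$ and all $g\in\mathcal G$,*

$$E_g|\widehat Q_k-Q_k(g)|\le C\Big\{\sqrt{D(g)\,\delta_{n,k}}+\delta_{n,k}\Big\}.$$

Below the next threshold, no procedure can narrow the bracket (3).

**Theorem 2.2** *Assume (M1)–(M3). Let $k\ge1$ and $\delta_n\ll\delta_{n,k+1}$, and let $0<c_1<\dots<c_J$ satisfy $c_J/c_1<\Lambda_k$. For large $n$ there are finitely supported priors $\Pi_{n,1},\dots,\Pi_{n,J}$ on $\mathcal G$ such that*

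*(i) $D(g)/\delta_n\to c_i$ uniformly on the support of $\Pi_{n,i}$;*

*(ii) the total variation distances between the mixtures $M_{n,i}=\int g^{\otimes n}\,\Pi_{n,i}(dg)$ tend to zero.*

*For $k=1$, the distances from these mixtures to $f^{\otimes n}$ also tend to zero, for a fixed $f\in\mathcal F$.*

These two results determine the risk. On $\mathcal G(\delta)$, the value $D$ lies in $[Q_k,\min(\Lambda_kQ_k,\delta)]$, an interval of length at most $(1-1/\Lambda_k)\delta$. Its midpoint is a Lipschitz function of $Q_k$. By Theorem 2.1, the maximal risk of (5) is therefore at most

$$\tfrac12(1-1/\Lambda_k)\delta+C\big(\sqrt{\delta\,\delta_{n,k}}+\delta_{n,k}\big).\tag{6}$$

Conversely, let $\delta_n\ll\delta_{n,k+1}$ and take $1/\Lambda_k<c_1<c_2<1$ in Theorem 2.2. Both priors are eventually supported in $\mathcal G(\delta_n)$. For any estimator, the sum of the two Bayes risks is at least

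$$\int\big(|\widehat D-c_1\delta_n|+|\widehat D-c_2\delta_n|\big)\,d(M_{n,1}\wedge M_{n,2})-o(\delta_n)\ge\{c_2-c_1-o(1)\}\delta_n .$$

Letting $c_1\downarrow1/\Lambda_k$ and $c_2\uparrow1$ gives

$$\liminf_{n\to\infty}R_n(\delta_n)/\delta_n\ge\tfrac12(1-1/\Lambda_k).\tag{7}$$

For $k=1$ this is attained by the constant estimator $\delta_n/2$. We arrive at the main result.

**Theorem 2.3** *Assume (M1)–(M3).*

*(i) If $\delta_n\ll\delta_{n,2}$, then $R_n(\delta_n)/\delta_n\to1/2$.*

*(ii) If $k\ge2$ and $\delta_{n,k}\ll\delta_n\ll\delta_{n,k+1}$, then*

$$\frac{R_n(\delta_n)}{\delta_n}\longrightarrow\frac12\Big(1-\frac1{\Lambda_k}\Big),$$

*and the estimator (5) attains the limit.*

*(iii) $R_n(\delta_n)/\delta_n\to0$ if and only if $\limsup_n\log(1/\delta_n)/\log n\le\beta s/(s+d)$.*

For (iii), the stated condition implies $\delta_n\gg\delta_{n,k}$ for every $k$, so (6) and $\Lambda_k\to1$ apply. If the condition fails, then $\delta_n\ll\delta_{n,k+1}$ along a subsequence for some $k$, and (7) applies along it.

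The heights of the steps depend only on $A$ and $B$, and their locations only on $s$, $d$ and the tails of the model. The staircase is present even when $A$ and $B$ are close to one. It is thus not caused by the singularity of $x\log x$ at zero.

**Remark 2.1** Suppose that $\mathcal G$ is replaced by its union over all $B$. By (7) and the last assertion of Lemma 2.1, the minimax risk is then asymptotic to $\delta_n/2$ whenever $\delta_n\le n^{-a}$ for some $a>a_\infty$. In that range no estimator improves asymptotically on a constant.

The same constants govern the assessment of fit. Call two hypotheses within $\mathcal G$ *distinguishable* if the minimax sum of the two error probabilities tends to zero, and *indistinguishable* if it tends to one.

**Corollary 2.1** *Assume (M1)–(M3). The hypotheses $g\in\mathcal F$ and $D(g)\ge\delta_n$ are distinguishable if $\delta_n\gg\delta_{n,2}$ and indistinguishable if $\delta_n\ll\delta_{n,2}$. If $k\ge2$, $\delta_{n,k}\ll\delta_n\ll\delta_{n,k+1}$ and $0<\alpha<1/2$, the following also hold.*

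*(i) The hypotheses $D\le\delta_n$ and $D\ge c\delta_n$ are distinguishable if $c>\Lambda_k$ and indistinguishable if $1<c<\Lambda_k$.*

*(ii) There are intervals $[l_n,u_n]$ for $D$, with coverage at least $1-\alpha$ throughout $\mathcal G$, such that $u_n/l_n\to\Lambda_k$ in probability whenever $D(g_n)\gg\delta_{n,k}$. For any intervals with this coverage and any $1<\Lambda<\Lambda_k$, there are $g_n\in\mathcal G$ with $D(g_n)\sim\delta_n$ and $\liminf P_{g_n}(u_n\ge\Lambda l_n)\ge1-2\alpha$.*

*(iii) If intervals have length $o_p(\delta_n)$ uniformly on $\mathcal G(\delta_n)$, their minimal coverage over that class tends to zero.*

*Proof* For the tests, reject when $\widehat Q_2>\delta_n/(2\Lambda_2)$, or in (i) when $\widehat Q_k>c'\delta_n$ with $1<c'<c/\Lambda_k$. The errors vanish by (3), Theorem 2.1 and Markov's inequality. The converses follow from Theorem 2.2, with $k=1$ and $c_1>1$ in the first case, and with $c_1<1<c<c_2$ in (i).

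For (ii), let $\rho(x)=C(\sqrt{x\delta_{n,k}}+\delta_{n,k})/\alpha$, with $C$ as in Theorem 2.1. For large $n$ use the interval

$$\{x\ge0:\ x/\Lambda_k-\rho(x)\le\widehat Q_k\le x+\rho(x)\}.$$

Markov's inequality gives its coverage. If $D(g_n)\gg\delta_{n,k}$, then $\widehat Q_k/\delta_{n,k}\to\infty$ in probability, and the endpoints are asymptotic to $\widehat Q_k$ and $\Lambda_k\widehat Q_k$. For the converse take $c_1=1$ and $\Lambda<c_2<\Lambda_k$. Under $M_{n,1}$, the events $l_n\le\{1+o(1)\}\delta_n$ and $u_n\ge\{c_2-o(1)\}\delta_n$ each have probability at least $1-\alpha-o(1)$.

For (iii), choose $J$ distinct numbers $c_i$ in $(1/\Lambda_k,1)$. Consider the events that the interval has length at most $\varepsilon\delta_n$ and comes within $\varepsilon\delta_n$ of $c_i\delta_n$. For small $\varepsilon$ they are disjoint, so their probabilities under the respective $M_{n,i}$ sum to at most $1+o(1)$. The minimal coverage is thus at most $1/J+o(1)$, and $J$ is arbitrary. ∎

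Part (iii) applies to every interval whose length is uniformly $O_p(\sigma_2/\sqrt n)$, because $\sigma_2^2\le CD$ on $\mathcal G$. This does not contradict the limit theorems of Lee and Park, in which $g$ is fixed. It shows that the accuracy they suggest cannot hold uniformly near the model.

Their cross-validatory estimator has the form

$$\widehat D_{\rm cv}=\frac1n\sum_{i=1}^n\log\frac{\widehat g_{-i}(X_i)}{f(X_i,\widehat\theta_{-i})},$$

where $\widehat g_{-i}$ and the maximum likelihood estimator $\widehat\theta_{-i}\in\Omega$ are computed without $X_i$. On every step, such an estimator can miss the whole of the divergence.

**Theorem 2.4** *Assume (M1)–(M3), and let $1/n\ll\delta_n\ll\delta_{n,k}$ for some $k\ge2$. For any estimators $\widehat g_{-i}$ that are probability densities,*

$$\liminf_{n\to\infty}\ \delta_n^{-1}\sup_{g\in\mathcal G(\delta_n)}E_g\{D(g)-\widehat D_{\rm cv}\}\ge1 .$$

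This includes local likelihood estimators with any bandwidth chosen without $X_i$, once they are normalised to integrate to one. Their maximal risk is asymptotically at least twice that of the constant $\delta_n/2$.

**Remark 2.2** We do not determine the limit of the risk when $\delta_n\asymp\delta_{n,k}$. The estimators use knowledge of $s$, $A$ and $B$. The lower bounds rely on the model density taking small values, and on smoothness being imposed on $g$, as in Lee and Park (2006), rather than on $\log g$.

## 3 Examples and numerical values

Direct differentiation and integration verify (M1)–(M3) for the following minimal families, with any compact convex $\Omega$ in the interior of the natural parameter space.

- Gaussian families on $\mathbb R^d$, with known or unknown covariance. Here $\beta=1$ and $\gamma=d/2-1$.
- The carrier $\mu(x)=\exp\{-1/(1-x^2)\}$ on $(-1,1)$, with polynomial $t$. Here $\beta=1$ and $\gamma=-2$.
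- The carrier $\mu(x)=(1-x^2)^b$ on $(-1,1)$, with $b>2s+1$ and polynomial $t$. Here $\beta=1+1/b$ and $\gamma=0$.

The last two have compact support, as Lee and Park's theory requires.

Their simulations use $N(\theta,1)$ and the skew-normal densities $g_\eta(x)=2\phi(x)\Phi(\eta x)$ with $\eta=0,1$. Put $c=\sqrt{2/\pi}$ and $\rho=(1+\eta^2)^{-1/2}$, so that $\theta^G=c\rho\eta$. Log-concavity of $\Phi$ gives $2\Phi(y)\le\min(2,e^{cy})\le2^{1-\rho}e^{\rho cy}$. Hence

$$g_\eta/f(\cdot,\theta^G)\le2^{1-\rho}e^{(1-\rho^2)/\pi}<2\qquad(|\eta|\le1).$$

These densities therefore lie in $\mathcal G$ when $A=0$, $B=2$, $\Omega\supset[-1,1]$ and $L$ is large.

The function $w(u)=\kappa(u)/u^2$ is decreasing and convex by (11) below. It follows that $\Lambda_2=w(A-1)/w(B-1)$, and that $\Lambda_3$ is the largest ratio of the chord of $w$ over $I$ to $w$ itself. Table 1 gives the first steps. Since $\gamma<0$ here, each right endpoint $a_k$ belongs to step $k$, which yields (1).

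**Table 1** *The limit of $n^aR_n(n^{-a})$ for $N(\theta,1)$ with $A=0$ and $B=2$. The constants in the last two rows are rounded numerical values.*

| $k$ | range of $a$, $s=1$ | range of $a$, $s=2$ | $\Lambda_k$ | limit |
|---|---|---|---|---|
| 1 | $(2/3,\infty)$ | $(4/5,\infty)$ | $\infty$ | $1/2$ |
| 2 | $(3/5,2/3]$ | $(3/4,4/5]$ | $1/(2\log2-1)$ | $1-\log2$ |
| 3 | $(4/7,3/5]$ | $(8/11,3/4]$ | 1.41 | 0.144 |
| 4 | $(5/9,4/7]$ | $(5/7,8/11]$ | 1.18 | 0.075 |

The exponents are close together, so very large samples would be needed to see the steps separately.

## 4 Appendix

### A.1 Assumptions

Constants $c,C>0$ may change from line to line. They never depend on $n$, $g$ or $\theta$.

**(M1)** $\Omega$ is nonempty, compact and convex. A compact neighbourhood $\Omega'$ of it lies in the interior of the natural parameter space, and $\psi''$ is positive definite on $\Omega'$.

**(M2)** There is $\zeta\in(0,1/\ell)$ such that, for all $\theta\in\Omega'$, the density $f=f(\cdot,\theta)$ belongs to $C^\ell(\mathbb R^d)$, $f\le C$, and $|\partial^\alpha f|\le Cf^{1-\zeta|\alpha|}$ for $1\le|\alpha|\le\ell$.

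**(M3)** Relation (2) holds uniformly in $\theta\in\Omega$, for some $\gamma\in\mathbb R$ and some $\beta$ in the range stated there.

Condition (M2) is a flatness condition of the kind studied by Ray and Schmidt-Hieber (2017). It is imposed on the model only. We record four consequences, for $f=f(\cdot,\theta)$ with $\theta\in\Omega$.

First, the densities obtained by shifting one coordinate of $\theta$ by a small fixed amount, in either direction, are uniformly bounded. Hence

$$|t(x)|\le C\{1+\log_+(1/f(x))\}\quad\text{where }f(x)>0.\tag{8}$$

Second, $f^\zeta$ is uniformly Lipschitz by (M2). Therefore

$$f(y)/f(x)\to1\quad\text{uniformly as }|y-x|/f(x)^\zeta\to0.\tag{9}$$

Third, let $\omega=d/(2s+d)$ and choose $\beta'\in(\beta,1+\omega)$. By (M3), $\int_{\{f\le2^jm\}}f\le C2^{j\beta'}\tau(m)$ for all $j\ge0$ and all small $m$. Summing over the layers $2^jm\le f<2^{j+1}m$ gives

$$m\int_{\{f\ge m\}}(m/f)^\omega=\int_{\{f\ge m\}}f\,(m/f)^{1+\omega}\le C\tau(m).\tag{10}$$

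Fourth, let $\widehat\theta$ be the maximum likelihood estimator over $\Omega$ from at least $\lfloor n/2\rfloor$ observations, and let $\bar t$ be the corresponding mean of $t(X_i)$. The first-order condition and strong convexity of $\psi$ give $|\widehat\theta-\theta^G|\le C|\bar t-\psi'(\theta^G)|$. Since $g\le Bf(\cdot,\theta^G)$, the variable $|t(X)|$ has an exponential moment bounded uniformly on $\mathcal G$. Consequently $E|\widehat\theta-\theta^G|^2\le C/n$. By Bernstein's inequality, also $P(|\widehat\theta-\theta^G|>n^{-1/2}\log n)\le C/n$.

### A.2 Proof of Lemma 2.1, and a moment-matching lemma

Taylor's formula gives

$$w(u)=\frac{\kappa(u)}{u^2}=\int_0^1\frac{1-v}{1+uv}\,dv.\tag{11}$$

Thus $w$ is positive and continuous on $[-1,\infty)$, tends to zero at infinity, and satisfies $(-1)^jw^{(j)}>0$ on $(-1,\infty)$ for every $j$.

Let $e_k$ be the minimum of $\sup_I|1-\pi/w|$ over polynomials $\pi$ of degree at most $k-2$. Then $0<e_k<1$. Multiplying $\pi$ by a constant shows that $\Lambda_k=(1+e_k)/(1-e_k)$ and that this value is attained. Weierstrass's theorem gives $e_k\to0$.

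We use the alternation theorem (Cheney 1966, Chap. 3). It states that the error of a best uniform approximation from an $N$-dimensional Haar space on an interval attains its maximal modulus, with alternating signs, at $N+1$ points. The functions $u^j/w$, $0\le j\le k-2$, span such a space with $N=k-1$.

If $e_{k+1}=e_k$, a minimiser $\pi$ for $e_k$ is also one for $e_{k+1}$. Then $w-\pi$ has $k$ zeros in the interior of $I$. By Rolle's theorem $w^{(k-1)}$ has a zero, which is impossible. So $\Lambda_{k+1}<\Lambda_k$.

Let $A=0$, and let $T$ be the Chebyshev polynomial of degree $k-1$ for $I$, with $\sup_I|T|=1$. The function

$$\pi(u)=\int_0^1\frac{1-v}{1+uv}\Big\{1-\frac{T(u)}{T(-1/v)}\Big\}dv$$

is a polynomial of degree at most $k-2$. On $I$ it satisfies

$$|w-\pi|\le\int_0^1\frac{dv}{|T(-1/v)|}\le2\int_0^1e^{-c(k-1)\sqrt{1-v}}\,dv\le Ck^{-2}.$$

Conversely, $0\le\kappa-P_k\le C(\Lambda_k-1)$ on $I$. The best uniform approximation of $x\log x$ on $[0,1]$ by polynomials of degree $k$ has error of order $k^{-2}$ (see Wu and Yang 2016). Hence $\Lambda_k-1\asymp k^{-2}$.

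Finally, suppose that $\Lambda_k\le\Lambda$ along a sequence $B\to\infty$. A subsequence of the polynomials $P_k/u^2$ then converges to a polynomial $\pi$ with $w/\Lambda\le\pi\le w$ on $[0,\infty)$. No positive polynomial tends to zero at infinity, so this is a contradiction. ∎

**Lemma A.1** *Let $k\ge1$ and $1\le\Lambda<\Lambda_k$. There are finitely supported positive measures $\nu^-,\nu^+$ on $I\setminus\{0\}$ with first moment zero, equal moments of orders $2,\dots,k$, and*

$$\int\kappa\,d\nu^+>\Lambda\int\kappa\,d\nu^->0 .$$

*Proof* For $k=1$, let $\nu^-$ have unit masses at $\pm\varepsilon$ and take $\nu^+=2\Lambda\nu^-$.

Let $k\ge2$ and $\pi=P_k/u^2$. By the alternation theorem there are points $u_1<\dots<u_k$ at which $w/\pi$ alternates between $1$ and $\Lambda_k$. The divided-difference weights $z_i=1/\prod_{j\ne i}(u_i-u_j)$ alternate in sign and annihilate polynomials of degree at most $k-2$. Let $\sigma^+$ put mass $|z_i|$ at those $u_i$ where $w=\Lambda_k\pi$, and let $\sigma^-$ do so at the others. These measures have equal moments of orders $0,\dots,k-2$, so

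$$\int w\,d\sigma^+=\Lambda_k\int\pi\,d\sigma^+=\Lambda_k\int\pi\,d\sigma^-=\Lambda_k\int w\,d\sigma^- .$$

If some $u_i$ is zero, move it slightly and recompute the weights. The moments still agree, and the ratio of the two integrals of $w$ still exceeds $\Lambda$. The measures $u^{-2}\sigma^\pm$ now have all the required properties except the one concerning first moments.

By the Vandermonde determinant, there is a signed measure on $\{\varepsilon,2\varepsilon,\dots,k\varepsilon\}$ with first moment one and vanishing moments of orders $2,\dots,k$. By scaling, its total variation is $O(1/\varepsilon)$. Adding the positive and negative parts of a suitable multiple of it to the two measures makes their first moments equal. A common atom of mass $O(1/\varepsilon)$ at $\varepsilon$ or $-\varepsilon$ then makes both zero. These additions change the integrals of $\kappa$ by $O(\varepsilon)$, so a small $\varepsilon$ suffices. ∎

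### A.3 Proof of Theorem 2.1

Write $f=f(\cdot,\theta^G)$, $u=g/f-1$, $P=P_k$, $m=m_{n,k}$ and $\delta=\delta_{n,k}$. Since $w$ is bounded below on $I$, we have $\int fu^2\le CD$.

The event $|\widehat\theta-\theta^G|>n^{-1/2}\log n$ contributes at most $C/n\le C\delta$ to the risk. We condition on a first subsample outside this event. Put $\varepsilon_n=n^{-1/2}\log^2n$, and note that $\varepsilon_n^2\ll\delta$ because $a_k<1$. By (8), $|\log(f/q)|\le C\varepsilon_n$ wherever $\max(f,q)\ge m$. For large $n$, therefore, $f\asymp q$ on $S$, and $S^c\subset\{f\le2m\}$.

*Bias.* On $S$ let $v(x)=EK_{h(x)}(X-x)/q(x)-1$. The conditional mean of $\widetilde Q_k$ is $\int_SqP(v)$. Taylor's theorem and the moment conditions on $K$ give

$$|v-u|\le Ch^s/q+C\varepsilon_n .$$

On $S$ we have $h^s/q\le1$ and $h^{2s}/q=m(m/q)^\omega$. So $v$ is bounded, and (10) and (4) yield

$$\int_Sq(v-u)^2\le C\delta,\qquad\int_Sqv^2\le C(D+\delta).\tag{12}$$

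Since $P'(0)=0$, we have $|P(v)-P(u)|\le C|v-u|(|u|+|v-u|)$. By (12), the Cauchy–Schwarz inequality and (2),

$$\Big|\int_SqP(v)-Q_k\Big|\le\int_Sq|P(v)-P(u)|+C\varepsilon_n\int_Sfu^2+C\int_{S^c}f\le C(\sqrt{D\delta}+\delta).$$

*Variance.* Expanding each factor in $U_j(x)$ about its mean $v(x)$ gives

$$\widetilde Q_k-\int_SqP(v)=\sum_{i=1}^k\int_SG_i(x)V_i(x)\,dx,\qquad G_i=\frac{qP^{(i)}(v)}{i!}.$$

Here $V_i$ is defined like $U_i$, but with centred factors. The $i$-th summand is a degenerate $U$-statistic. Its kernel is obtained by centring

$$H_i(z_1,\dots,z_i)=\int_SG_i(x)\prod_{l=1}^i\frac{K_{h(x)}(z_l-x)}{q(x)}\,dx$$

in each argument. Its second moment is therefore at most $Cn^{-i}EH_i^2$.

The ratio $h/q^\zeta$ is a monotone function of $q$. It tends to zero both at $q=m$, since $\zeta<1/s$, and at the upper bound for $q$. So it tends to zero uniformly on $S$. By (9), if $x\in S$ and $|z-x|\le2h(x)$, then $q(z)\asymp q(x)$ and $g(z)\le Bf(z)\le Cq(x)$. It follows that the symmetric function

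$$\Gamma(x,y)=\frac{E|K_{h(x)}(X-x)K_{h(y)}(X-y)|}{q(x)q(y)},\qquad x,y\in S,$$

vanishes unless $|x-y|\le Ch(x)$, and is at most $C/\{q(x)h(x)^d\}$. Using $2|G_i(x)G_i(y)|\le G_i(x)^2+G_i(y)^2$, we obtain

$$EH_i^2\le\int_S\int_S|G_i(x)G_i(y)|\,\Gamma(x,y)^i\,dx\,dy\le C\int_SG_i^2\,q^{-i}h^{-d(i-1)} .$$

For $i=1$ we have $|G_1|\le Cq|v|$. By (12), the first summand has second moment at most $C(D+\delta)/n\le C(D+\delta)\delta$.

For $2\le i\le k$ we have $|G_i|\le Cq$, and on $S$

$$q^{2-i}h^{-d(i-1)}=m^{1-(i-1)r}(m/q)^{i-2+(i-1)\omega}\le m^{1-(i-1)r}(m/q)^\omega .$$

By (10) and (4), the $i$-th summand has second moment at most

$$\frac{C\delta}{n(nm^r)^{i-1}}\le\frac{C\delta}{n(nm^r)^{k-1}}=C\delta^2 .$$

Together with the bias bound, this proves the theorem. ∎

### A.4 Proof of Theorem 2.2

Fix $\theta_0\in\Omega$, and write $f=f(\cdot,\theta_0)$ and $\delta=\delta_n$.

*Step 1: the mixing measures.* Take $\nu^\pm$ from Lemma A.1 with $\Lambda=c_J/c_1$. For $b\in C_c^\infty((0,1)^d)$ with $0\le b\le1$, put

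$$\mathcal E(\nu)=\iint\kappa(ub(y))\,dy\,\nu(du).$$

Choose $b$ equal to one on so much of the cube that $\mathcal E(\nu^+)>\Lambda\mathcal E(\nu^-)>0$. Rescale both measures by a common factor so that $\mathcal E(\nu^-)=c_1$. Suitable convex combinations $\nu_1,\dots,\nu_J$ then have $\mathcal E(\nu_i)=c_i$. They have first moment zero and share their moments of orders $2,\dots,k$.

*Step 2: perturbing the tail.* Let $H$ be a large constant. Define $m\to0$ and $h$ by

$$\tau(m)=H\delta,\qquad h=Hm^{1/s}.$$

Since $\delta\ll\delta_{n,k+1}$, we have $m\le m_{n,k+1}$ for large $n$. Put $\lambda=nmh^d=H^dnm^r$. From (4), $r>\beta$ and $\zeta<1/s$ we get

$$\lambda\to0,\qquad n\delta\lambda^k\to0,\qquad mh^d\ll\delta,\qquad h\ll m^\zeta,\qquad\delta\log^2(1/m)\to0.\tag{13}$$

By (M3), there is a constant $\eta\in(0,1)$ such that the layer $\{\eta m<f\le m\}$ has $f$-probability at least $c\tau(m)$. Let $\Delta_1,\dots,\Delta_N$ be the cubes of a grid of side $h$ that meet this layer. By (9), on each of them $f\asymp m$, and $f$ is constant up to a uniform factor $1+o(1)$. Their total probability $F=\sum_j\int_{\Delta_j}f$ satisfies $cH\delta\le F\le CH\delta$, with constants independent of $H$.

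Let $\varrho=\delta/F$. For large $H$ we have $\varrho\,\nu_i(I)\le1/2$ for all $i$. Under the $i$-th prior, let $\xi_1,\dots,\xi_N$ be independent, each with law $\varrho\nu_i$ away from zero and with the remaining mass at zero. Let $b_j$ be $b$ translated and dilated to $\Delta_j$, and set

$$\widetilde g=f\Big(1+\sum_j\xi_jb_j\Big).$$

Then $Af\le\widetilde g\le Bf$. Leibniz's rule, (M2) and $h\le m^\zeta$ give $|\partial^\alpha(\widetilde g-f)|\le Cmh^{-|\alpha|}$ for $|\alpha|\le\ell$. Hence $[\widetilde g-f]_s\le Cmh^{-s}=CH^{-s}$ for large $n$, with $C$ independent of $H$. Fix $H$ so large that this is also at most $(L-[f]_s)/2$. From now on constants may depend on $H$.

*Step 3: restoring the mass and the moments.* By (M1) and (8), the components of $\widetilde t=(1,t^{\mathrm T})^{\mathrm T}$ are linearly independent and locally integrable on the open set $\{f>0\}$. So there is a fixed vector $\chi$ of smooth functions, compactly supported in that set, for which $\int\widetilde t\chi^{\mathrm T}$ is the identity matrix. For large $n$ its support meets none of the $\Delta_j$. Put

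$$Z=\int\widetilde t\,(\widetilde g-f),\qquad g=\widetilde g-\chi^{\mathrm T}Z .$$

Then $\int g=1$ and $\int tg=\psi'(\theta_0)$. By (8), and because the $\xi_j$ are independent and centred,

$$|Z|\le C\delta\log(1/m),\qquad E|Z|^2\le C\delta\,mh^d\log^2(1/m).\tag{14}$$

The first bound holds for every $\xi$ and tends to zero. Thus, for large $n$, every realisation of $g$ belongs to $\mathcal G$, with $\theta^G=\theta_0$.

*Step 4: the divergence.* We have

$$D(g)=\sum_j\int f\,\kappa(\xi_jb_j)+O(|Z|^2),$$

and $|Z|^2=o(\delta)$ uniformly by (13) and (14). The sum has mean $\varrho F\mathcal E(\nu_i)\{1+o(1)\}=c_i\delta\{1+o(1)\}$. Its variance is at most $C\delta mh^d=o(\delta^2)$. So there are $\varepsilon_n'\to0$ such that $|D(g)/\delta-c_i|\le\varepsilon_n'$ with probability tending to one.

Let $\Pi_{n,i}$ be the law of $g$ conditioned on this event. Then (i) holds. The conditioning changes each mixture by $o(1)$ in total variation, so we ignore it in proving (ii).

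*Step 5: passing to a Poisson process.* Consider a Poisson process with intensity $2ng$. With probability tending to one it has at least $n$ points. Selecting $n$ of them in random order then gives a sample from $g$, by a rule that does not depend on $g$.

For Poisson processes with intensities $\iota_1$ and $\iota_2$, the Hellinger affinity is $\exp\{-\frac12\int(\sqrt{\iota_1}-\sqrt{\iota_2})^2\}$. Their squared total variation distance is thus at most $\int(\sqrt{\iota_1}-\sqrt{\iota_2})^2$. For the intensities $2ng$ and $2n\widetilde g$ this is at most $Cn|Z|^2$. By (13) and (14),

$$nE|Z|^2\le C\lambda\,\delta\log^2(1/m)\to0 .$$

It therefore suffices to compare the mixtures of Poisson processes with intensity $2n\widetilde g$.

*Step 6: comparing the mixtures.* Under these mixtures, the restrictions of the process to the cubes and to the remaining region are independent. On the remaining region the law does not depend on $i$.

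On $\Delta_j$, let $\mathcal L_u$ be the likelihood ratio of the intensity $2nf(1+ub_j)$ to the intensity $2nf$, and let $E_0$ denote expectation under the latter. The exponential formula for Poisson processes gives

$$E_0(\mathcal L_u-1)(\mathcal L_{u'}-1)=e^{\lambda_juu'}-1,\qquad\lambda_j=2n\int fb_j^2\le C\lambda .$$

The $i$-th mixture has likelihood ratio $\overline{\mathcal L}_i=1+\varrho\int(\mathcal L_u-1)\,\nu_i(du)\ge1/2$. The chi-squared divergence between mixtures $i$ and $i'$ on $\Delta_j$ is therefore at most

$$2E_0(\overline{\mathcal L}_i-\overline{\mathcal L}_{i'})^2=2\varrho^2\sum_{l>k}\frac{\lambda_j^l}{l!}\Big\{\int u^l\,d(\nu_i-\nu_{i'})\Big\}^2\le C\lambda_j^{k+1}.$$

Kullback–Leibler divergence is additive over the cubes and is bounded by chi-squared divergence. Between the full mixtures it is thus at most

$$C\lambda^k\sum_j\lambda_j\le Cn\delta\lambda^k\to0 .$$

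Pinsker's inequality gives (ii). For $k=1$ the same calculation applies with $\nu_{i'}=0$, which corresponds to $g=f$. ∎

### A.5 Proof of Theorem 2.4

Use the prior of Sect. A.4 with $J=1$ and $c_1<1$. It is eventually supported in $\mathcal G(\delta_n)$. Expectations below are taken over both the prior and the sample.

Every $g$ in the support has $\theta^G=\theta_0$. Hence

$$E\log\frac{f(X_i)}{f(X_i,\widehat\theta_{-i})}=E\big\{\psi(\widehat\theta_{-i})-\psi(\theta_0)-\psi'(\theta_0)^{\mathrm T}(\widehat\theta_{-i}-\theta_0)\big\}\le C/n=o(\delta).$$

Let $\bar g$ and $\bar\xi_j$ be the posterior means of $g$ and $\xi_j$ given the observations other than $X_i$. The conditional density of $X_i$ is $\bar g$. Since $\widehat g_{-i}$ is a probability density, Jensen's inequality and (14) give

$$E\log\frac{\widehat g_{-i}(X_i)}{f(X_i)}\le E\int\bar g\log\frac{\bar g}f\le E\int\frac{(\bar g-f)^2}f\le F\max_jE\bar\xi_j^{\,2}+o(\delta).$$

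We have $E\bar\xi_j^{\,2}=E\xi_j\bar\xi_j$, where $\bar\xi_j$ may be taken to be a function of the sample with values in $I$. By Steps 4 and 5, this last expectation changes by $o(1)$ if we use the unconditioned prior and draw the sample from the Poisson process with intensity $2n\widetilde g$.

That process has a point in $\Delta_j$ with probability $O(\lambda)=o(1)$. Its restriction to the complement of $\Delta_j$ is independent of the centred variable $\xi_j$. Hence $E\xi_j\bar\xi_j\to0$, uniformly in $i$ and $j$.

Since $F\le C\delta$, we conclude that $E\widehat D_{\rm cv}\le o(\delta)$, while $ED(g)\sim c_1\delta$. Letting $c_1\uparrow1$ completes the proof. ∎
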